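# A TWO-SIDED ESTIMATE FOR THE NUMBER OF DEGREES OF FREEDOM OF THE MLE OF A GAUSSIAN LOCATION

Claude

*Autonomous unpublished manuscript*

Tsirel'son [1], [2] discovered that the MLE of a Gaussian location parameter ranging over a convex set $V$ retains few degrees of freedom. He bounded from above, in terms of the mean width, the probability that the MLE falls on a face of dimension at least $k$. Here we estimate this probability from both sides. For every convex polyhedron $V$, every true value $\theta\in V$, every noise level $\sigma$ and every $k$, its $k$-th root is found up to absolute constants. When $k\to\infty$ and this root tends to zero, it is found up to a factor $1+o(1)$. The geometric tool is the $k$-th thickness of the part of $V$ within distance $\sigma\sqrt k$ of $\theta$. For a general closed convex set of finite local mean width, possibly infinite-dimensional, the same estimates hold for the limiting number of degrees of freedom of approximating polytopes. The upper bounds then also apply to the face dimension of an attained maximum of the likelihood.

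Our notation is close to that of [1]. For a convex compact set $W$ with intrinsic volumes $h_k(W)$, the $k$-thickness is $\mathcal M_k(W)=(2\pi)^{-k/2}k!\,h_k(W)$. In particular, $\mathcal M_1$ is the Gaussian width. For unbounded sets we take the supremum over convex compact subsets. By $B(\theta,r)$ we denote a closed ball, by $\operatorname{mes}_k$ Lebesgue measure in $\mathbf R^k$, and by $\pi_k$ the volume of the unit ball there.

In Theorems 1–3, $V\subset\mathbf R^n$ is a convex polyhedron, not necessarily bounded, $\theta\in V$, $\sigma>0$ and $k\ge1$. The observation $\xi$ is Gaussian with mean $\theta$ and covariance $\sigma^2I$. The MLE $\hat\theta(\xi)$ is the point of $V$ nearest to $\xi$, and $K$ is the dimension of the face containing it in its relative interior. Put

$$
q_k=\frac{\mathcal M_k\big(V\cap B(\theta,\sigma\sqrt k)\big)^{1/k}}{\sigma k},\qquad
J_k=\sup_{r>0}\ e^{-r^2/2\sigma^2}\,\frac{\mathcal M_k(V\cap B(\theta,r))}{\sigma^k\,k!}.
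$$

Both quantities vanish exactly when $\dim V<k$.

**Theorem 1.** *There is an absolute constant $c>0$ such that*

$$
\big(c\min(q_k,1)\big)^k\le \mathbf P\{K\ge k\}\le 3\,(e\,q_k)^k .
$$

**Theorem 2.** *If $0<q_k\le z<1$ and $0<\alpha<1$, then*

$$
\left(\frac{(1-z^{1-\alpha})^{k+2}}{3k+3}\right)^{1/\alpha}\le\frac{\mathbf P\{K\ge k\}}{J_k}\le\frac{3k}{(1-z)^2}.
$$

*Consequently, if $n,V,\theta,\sigma,k$ vary in any way such that $k\to\infty$ and $0<\mathbf P\{K\ge k\}^{1/k}\to0$, then*

$$
\mathbf P\{K\ge k\}=(1+o(1))^k\,J_k .
$$

**Theorem 3.** (a) *Let $G$ be an $n\times k$ matrix of independent standard Gaussian variables. Then*

$$
\sigma^k\,\mathbf E\,K(K-1)\cdots(K-k+1)=\frac1{\pi_k}\,\mathbf E\operatorname{mes}_k\big\{G^{T}\hat\theta(\theta+\sigma Gu):\ u\in\mathbf R^k,\ \|u\|<1\big\}.
$$

*This quantity is nondecreasing in $\sigma$ and tends to $\mathcal M_k(V)$ as $\sigma\to\infty$.*

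(b) *We have*

$$
J_k\le\mathbf E\binom Kk\le\frac{\mathcal M_k(V)}{\sigma^kk!}.
$$

*If $q_k<1$, then also $\mathbf E\binom Kk\le(3k+3)(1-q_k)^{-k-2}J_k$.*

REMARK 1. Let $C=\mathcal M_1(V)$ and $C_2=\mathcal M_1(V\cap B(\theta,1))$. Parts (a) of Theorems 1 and 3 of [1] say that $\mathbf P\{K=k\}\le(C/\sigma)^k/k!$ and $\mathbf Ee^{aK}\le\exp(Ce^a/\sigma)$ for $a\ge0$. Since $\mathcal M_k\le\mathcal M_1^k$, Theorem 3(b) gives the stronger inequalities

$$
\mathbf P\{K\ge k\}\le\mathbf E\binom Kk\le\frac{(C/\sigma)^k}{k!},\qquad \mathbf Ee^{aK}\le\exp\big(C(e^a-1)/\sigma\big).
$$

Part (b) of those theorems is the bound

$$
\mathbf P\{K\ge k\}\le10\big(e^2C_2^2k^{-1}\log(k/C_2^2)\big)^{k/2}\quad\text{for }\ \sigma^2k\log(k/C_2^2)\ge1 .
$$

We read it with $k\ge eC_2^2$, since for a $k$-dimensional subspace, with $k$ large, the condition $k>C_2^2$ is not enough. As $q_k^2\le C_2^2k^{-1}\max(1,1/\sigma^2k)$, Theorem 1 contains this bound and removes the logarithm whenever $\sigma^2k\ge1$. It also shows that, once the width is replaced by the $k$-thickness, nothing beyond a factor $\mathrm{const}^k$ remains to be gained.

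REMARK 2. Theorem 2 applies a fixed factor above the mean $\delta=\mathbf EK$, because $q_k\le\sqrt{2\delta/k}$ for $k\ge2\delta$; see (13) below. If $q_k>0$ and $z=q_k+1/k\le e^{-2}$, the choice $\alpha=1/\log(1/z)$ gives

$$
\big|\log\mathbf P\{K\ge k\}-\log J_k\big|\le\mathrm{const}\cdot(kq_k+\log k)\log(1/z). \tag{1}
$$

None of the inequalities involves $n$, and we now pass to general convex sets. Let $\gamma$ be a centered Gaussian measure on a space $E$ with separable Cameron–Martin space $E_0$, and let $\xi=\theta+\sigma x$, where $x$ has distribution $\gamma$. As in [1], the likelihood is defined through the natural modification of the process $\langle v,x\rangle$. For $v\in V$, let $K(v)$ be the supremum of the dimensions of finite-dimensional convex subsets of $V$ having $v$ in their relative interior.

**Theorem 4.** *Let $V\subset E_0$ be closed and convex, $\theta\in V$, and $\mathcal M_1(V\cap B(\theta,1))<\infty$. Let $V_m$ be the convex hull of the first $m$ terms of a dense sequence in $V$ beginning with $\theta$. Let $K_m$ be the face dimension of the MLE over $V_m$.*

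(a) *The $K_m$ converge in distribution to a variable $N$ whose law does not depend on the sequence. Theorems 1, 2 and 3(b) hold for $V$ with $N$ in place of $K$. If $E=\mathbf R^n$, then*

$$
\mathbf Et^N=\mathbf E\det\big(I+(t-1)D\hat\theta(\xi)\big),
$$

*so that for a polyhedron $N$ is distributed as $K$.*

(b) *The outer probability that the likelihood attains its maximum over $V$ at a point $v$ with $K(v)\ge k$ is at most $\mathbf P\{N\ge k\}$.*

REMARK 3. For a general set the lower bounds have to be stated for $N$: on a strictly convex boundary all faces are points.

The maximum in (b) is attained almost surely in finite dimensions, and whenever the process is continuous on $V$. It cannot in general be replaced by the limit of a maximizing sequence. Let $V$ be the closed convex hull of the vectors $\pm a_ie_i$, where the $e_i$ are orthonormal and $a_i=(1+\sqrt{2\log i})^{-1}$. Take $\theta=0$ and $\sigma=1$. With positive probability all the numbers $a_i|\langle e_i,x\rangle|$ are less than 1, while their upper limit is 1. Maximizing sequences then tend to $0$, and $K(0)=\infty$.

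The following examples show why both $q_k$ and $J_k$ appear. We shall see that

$$
e^{-k/2}\,\frac{(kq_k)^k}{k!}\le J_k\le\frac{(kq_k)^k}{k!}. \tag{2}
$$

Thus in the asymptotic regime of Theorem 2 all limit points of $\mathbf P\{K\ge k\}^{1/k}/q_k$ lie in $[\sqrt e,e]$.

EXAMPLE 1. If $V$ is a cone with vertex $\theta$, homogeneity gives equality on the left of (2). The limit is $\sqrt e$.

EXAMPLE 2. Let $V=[0,\lambda\sqrt{2\pi}/n]^n$, $\theta=0$, $\sigma=1$, and let $n\to\infty$. Then $K$ tends to a Poisson variable with mean $\lambda$, the diameter of $V$ tends to zero, and $\mathcal M_k(V)\to\lambda^k$. Hence $kq_k\to\lambda$ and $J_k\to\lambda^k/k!$. For $k>\lambda$, the limit of $\mathbf P\{K\ge k\}/J_k$ lies between $e^{-\lambda}$ and $e^{-\lambda}/(1-\lambda/k)$. So the constant $e$ in Theorem 1 is the best possible, and a term of order $kq_k$ is necessary in (1). We do not know whether the factor $\log(1/z)$ is necessary.

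The proofs consist of four topics.

Topic 1 is the representation of factorial moments as volumes, localized to the event that the MLE lies in a ball (Lemmas 1, 2). Topic 2 is the lower bound for these moments (Lemma 3). It rests on topic 1 and is the main step: the thickness of $V\cap B(\theta,r)$ may come largely from the bounding sphere, and a differential inequality in the noise level recovers it from the faces of $V$ itself. Topic 3 consists of upper bounds for $\mathbf P\{K=j\}$ and their use in passing from moments to tails (Lemmas 4, 5). Topic 4 is the passage to general sets.

Much has been learned about $K$ since [1]. Meyer and Woodroofe [4] used it as the number of degrees of freedom in shape-restricted regression; for isotonic regression it is the number of constant pieces. Bellec and Zhang [5] bounded the variance of the divergence of any Lipschitz estimator.

For a cone with vertex $\theta$, the law of $K$ is the sequence of conic intrinsic volumes. McCoy and Tropp [6] proved Bennett-type upper bounds for its tails, Fu and Wang [7] proved that it is log-concave, and Kabluchko [8] obtained central and local limit theorems. In that case the thickness of $V\cap B(\theta,r)$ is an explicit linear combination of the probabilities $\mathbf P\{K=j\}$, by homogeneity. For a general $V$ no such formula is available.

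The Euclidean intrinsic volumes, whose concentration is studied in [9], describe $K$ under the upper envelope of all the shifted Gaussian measures, rather than under the true one. Localization to balls governs the risk of the MLE (Chatterjee [10]) and the Wills functional (Mourtada [11]); see also [12]. We know of no earlier two-sided estimate of the tail of $K$ for an arbitrary polyhedron and an arbitrary $\theta\in V$.

Theorem 3(a) is a Gaussian counterpart of the Kubota formulas for convex functions due to Colesanti, Ludwig and Mussnig [13]; see also [14]. We prove it directly, since we need a localized version. The integral in Lemma 4 is, up to normalization, a quermassintegral of a log-concave function in the sense of [15].

We use three known facts. For a convex compact set $W\subset\mathbf R^n$, Theorem 6 of [1] states that

$$
\mathcal M_k(W)=\pi_k^{-1}\,\mathbf E\operatorname{mes}_k(G^TW). \tag{3}
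$$

Chevet's inequalities [3], $\mathcal M_{j-1}\mathcal M_{j+1}\le\mathcal M_j^2$, together with $\mathcal M_0=1$, imply

$$
\mathcal M_{j+1}\le\mathcal M_j\,\mathcal M_k^{1/k},\qquad\mathcal M_j\le\mathcal M_k^{j/k}\qquad(j\ge k\ge1). \tag{4}
$$

Finally, let $x$ be a standard Gaussian vector and put

$$
\varphi_W(x)=\max_{v\in W}\big(\langle v,x\rangle-\|v\|^2/2\big).
$$

If $W$ is a polytope and $K_W$ is the face dimension of the projection of $x$ on $W$, then Lemma 1 of [1] reads

$$
\mathbf E\big[e^{\varphi_W(x)};\,K_W=j\big]=\mathcal M_j(W)/j!. \tag{5}
$$

Replacing $V$ by $(V-\theta)/\sigma$, we assume from now on that $\theta=0$ and $\sigma=1$. Write $\Pi=\hat\theta$, $\varphi=\varphi_V$, $B_r=B(0,r)$ and $m_k(r)=\mathcal M_k(V\cap B_r)/k!$. Since $0\in V$,

$$
m_k(r)\le m_k(ar)\le a^km_k(r),\qquad a\ge1. \tag{6}
$$

The function $r^ke^{-r^2/2}$ decreases for $r\ge\sqrt k$. Therefore the supremum defining $J_k$ can be restricted to $r\le\sqrt k$, which proves (2).

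The function $\varphi$ is convex and $\nabla\varphi=\Pi$. Also $\langle\Pi(x),x-\Pi(x)\rangle\ge0$, whence

$$
\tfrac12\|\Pi(x)\|^2\le\varphi(x)\le\langle\Pi(x),x\rangle. \tag{7}
$$

Outside a closed null set, $\Pi$ is locally affine. Its derivative $A(x)$ is the orthogonal projector on the subspace parallel to the face containing $\Pi(x)$ in its relative interior, and $A(x)x=A(x)\Pi(x)$. For $s>0$ put $y_s=\Pi(sx)$, $A_s=A(sx)$ and $K_s=\operatorname{rank}A_s$. Thus

$$
sA_sx=A_sy_s . \tag{8}
$$

For fixed $k\ge1$ and $0<r\le\infty$ define

$$
Q_r(s)=s^k\,\mathbf E\Big[\tbinom{K_s}{k};\ \|y_s\|<r\Big],
$$

$$
F_r(s)=\int_0^sa^{k-1}\,\mathbf E\Big[\tbinom{K_a-1}{k-1}\|A_ax\|^2;\ \|y_a\|<r\Big]\,da .
$$

Terms containing the factor $A_a$ are understood to be zero when $K_a=0$.

**Lemma 1.** *For all $s>0$ we have $Q_r(s)\le F_r(s)$, with equality if $r=\infty$.*

PROOF. For a symmetric matrix $H$, let $e_i(H)$ be the elementary symmetric functions of its eigenvalues, and let

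$$
T(H)=\sum_{i=0}^k(-1)^ie_{k-i}(H)H^i
$$

be its Newton tensor. If $H$ is the Hessian of a smooth function, the rows of $T(H)$ are divergence free [16]. The function $s^{-2}\varphi(sx)$ has the bounded Hessian $A_s$, and the Hessians of its mollifications converge to $A_s$ boundedly and almost everywhere. Hence $T=T(A_s)$ is divergence free in the sense of distributions.

The matrix $T$ acts as $\binom{K_s}k$ on the kernel of $A_s$ and as $\binom{K_s-1}k$ on its range. So

$$
T=\tbinom{K_s}kI-\tbinom{K_s-1}{k-1}A_s,\qquad\operatorname{tr}T=(n-k)\tbinom{K_s}k .
$$

Let $\rho\ge0$ be a smooth nonincreasing function on $[0,\infty)$ with bounded derivative. Below, $\rho$ and $\rho'$ are evaluated at $\|y_s\|^2/2$. By (8), the gradient of $\|y_s\|^2/2$ in $x$ is $s^2A_sx$. Test the identity $\operatorname{div}T=0$ against the field $\rho\,x\,e^{-\|x\|^2/2}$, which is locally Lipschitz and decays rapidly together with its derivative. We get

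$$
\mathbf E\,\rho\,\big(\operatorname{tr}T-\langle x,Tx\rangle\big)+s^2\,\mathbf E\,\rho'\,\langle x,TA_sx\rangle=0,
$$

that is,

$$
\mathbf E\,\rho\tbinom{K_s}k\big(\|x\|^2-n+k\big)=\mathbf E\,\rho\tbinom{K_s-1}{k-1}\|A_sx\|^2+s^2\,\mathbf E\,\rho'\tbinom{K_s-1}k\|A_sx\|^2 .
$$

Differentiation of the density of $sx$ shows that the left side, multiplied by $s^{k-1}$, is the derivative of $s^k\mathbf E\rho\binom{K_s}k$. The last term is nonpositive, and it is zero for $\rho\equiv1$. Integrate from $0$ to $s$. Taking $\rho\equiv1$ proves the equality, and letting $\rho$ increase to the indicator of $[0,r^2/2)$ proves the inequality. ∎

**Lemma 2.** *For $0<r,s\le\infty$,*

$$
\pi_k\,k!\,F_r(s)=\mathbf E\operatorname{mes}_k\big\{G^T\Pi(Gu):\ \|u\|<s,\ \|\Pi(Gu)\|<r\big\}.
$$

*Moreover, $F_r(\infty)=m_k(r)$.*

PROOF. The map $Z(u)=G^T\Pi(Gu)$ is Lipschitz and is the gradient of the convex function $\varphi(Gu)$. Its fibres are therefore convex. By the area formula, almost every fibre meets every ball in a finite set, and so has at most one point. Thus, for the set $U$ of the vectors $u$ in question, almost surely

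$$
\operatorname{mes}_kZ(U)=\int_U\det\big(G^TA(Gu)G\big)\,du .
$$

Fix $u$ with $\|u\|=a>0$. Multiplication of $G$ on the right by an orthogonal matrix preserves its law, so we may take $u=(a,0,\dots,0)$. Let $x,x_2,\dots,x_k$ be the columns of $G$. The integrand is then the Gram determinant of $A_ax,A_ax_2,\dots,A_ax_k$. Given $x$, the last $k-1$ of these vectors are independent and standard Gaussian in a space of dimension $K_a$. Successive orthogonalization gives the conditional mean

$$
\|A_ax\|^2(K_a-1)\cdots(K_a-k+1)=(k-1)!\,\tbinom{K_a-1}{k-1}\|A_ax\|^2 .
$$

Integration in polar coordinates, with the factor $k\pi_ka^{k-1}$, proves the first assertion.

For $s=\infty$ we claim that $Z(U)=G^T\{v\in V:\|v\|<r\}$. One inclusion is evident. Conversely, let $p=G^Tv$ with $v\in V$ and $\|v\|<r$. Let $y$ be the point of least norm in the polyhedron $\{v'\in V:G^Tv'=p\}$. The constraints are linear, so there is a Lagrange multiplier $u\in\mathbf R^k$ for which $Gu-y$ is an outer normal to $V$ at $y$. Then $y=\Pi(Gu)$, $\|y\|<r$ and $Z(u)=p$, as claimed.

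For finite $r$ this convex set is dense in $G^T(V\cap B_r)$ and so has the same measure. Now apply (3). The case $r=\infty$ follows by monotone convergence. ∎

**Lemma 3.** $\ \mathbf E\binom Kk\ge J_k$.

PROOF. Let $r<\infty$. On the event $\|y_s\|<r$, (8) gives $\|A_sx\|^2\le r^2/s^2$. Also $\binom{K_s-1}{k-1}\le\binom{K_s}k$ when $K_s\ge1$. Hence, by Lemma 1, for almost every $s$,

$$
F_r'(s)\le r^2s^{-3}Q_r(s)\le r^2s^{-3}F_r(s).
$$

Apply Gronwall's inequality on $[1,\infty)$, where $\int_1^\infty s^{-3}ds=1/2$. With Lemmas 2 and 1 this gives

$$
m_k(r)=F_r(\infty)\le e^{r^2/2}F_r(1)\le e^{r^2/2}F_\infty(1)=e^{r^2/2}\,\mathbf E\tbinom Kk . \qquad∎
$$

**Lemma 4.** *For every $j\ge1$,*

$$
\mathbf P\{K=j\}\le\int_0^\infty re^{-r^2/2}m_j(r)\,dr\le3jJ_j .
$$

PROOF. Choose a polytope $\Lambda$ with $B_r\subset\Lambda\subset B_{(1+\varepsilon)r}$, and put $W=V\cap\Lambda$. If $\|\Pi(x)\|<r$, the projections of $x$ on $V$ and $W$ coincide and have the same face dimension. By (5), (7) and (6), letting $\varepsilon\to0$,

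$$
\mathbf E\big[e^{\|\Pi(x)\|^2/2};\ K=j,\ \|\Pi(x)\|<r\big]\le m_j(r).
$$

Multiply by $re^{-r^2/2}$ and integrate. Since $\int_a^\infty re^{-r^2/2}dr=e^{-a^2/2}$, we obtain the first inequality.

The interval $[0,\sqrt j]$ contributes at most $jJ_j/2$ to the integral. For $r=\sqrt j+a$ with $a>0$, (6) gives

$$
e^{-r^2/2}m_j(r)\le J_j\,(1+a/\sqrt j)^j\,e^{-a\sqrt j-a^2/2}\le J_je^{-a^2/2}.
$$

So the integral is at most $(j/2+\sqrt{\pi j/2}+1)J_j\le3jJ_j$. ∎

**Lemma 5.** (a) *For $i\ge0$,*

$$
J_{k+i}\le q_k^{\,i}J_k\qquad\text{and}\qquad J_{k+i}\le e^{8kq_k^2}\,4^{-i}J_k .
$$

(b) *Suppose that $J_k>0$ and $J_{k+i}\le bz^iJ_k$ for all $i\ge0$, where $b\ge1$ and $0<z<1$. Put $p=\mathbf P\{K\ge k\}$. Then $p\le3bk(1-z)^{-2}J_k$, and for $0\le\alpha<1$,*

$$
J_k\le\mathbf E\tbinom Kk\le3b(k+1)\,(1-z^{1-\alpha})^{-k-2}\,p^\alpha J_k^{1-\alpha}. \tag{9}
$$

PROOF. (a) By (6),

$$
\mathcal M_k(V\cap B_r)^{1/k}\le kq_k\max(1,r/\sqrt k). \tag{10}
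$$

If $j\ge k$ and $r\le\sqrt{j+1}$, then (4) and (10) give $m_{j+1}(r)\le q_k\sqrt{k/(j+1)}\,m_j(r)$. These $r$ suffice for the supremum defining $J_{j+1}$. Hence

$$
J_{j+1}\le q_k\sqrt{k/(j+1)}\;J_j .
$$

This implies the first inequality. It also implies

$$
J_{k+i}\le4^{-i}\big((16kq_k^2)^i/i!\big)^{1/2}J_k,
$$

which gives the second, since $a^i/i!\le e^a$.

(b) By Lemma 4, $\mathbf P\{K=k+i\}\le3b(k+i)z^iJ_k$. Summing over $i$ and using $k+i\le k(1+i)$, we get the bound for $p$. The same probability is also at most $p$. Taking a weighted geometric mean of the two bounds,

$$
\mathbf P\{K=k+i\}\le3b(k+i+1)\,z^{(1-\alpha)i}\,p^\alpha J_k^{1-\alpha}.
$$

Multiply by $\binom{k+i}k$ and sum, using

$$
\sum_{i\ge0}\tbinom{k+i}k(k+i+1)w^i=(k+1)(1-w)^{-k-2},\qquad 0\le w<1 .
$$

This is the right inequality in (9). The left one is Lemma 3. ∎

PROOF OF THEOREM 1. Write $q=q_k$; we may assume $q>0$. For the upper bound we may also assume $eq\le1$.

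Let $\chi$ have the density $re^{-r^2/2}$ on $(0,\infty)$. Then $\mathbf E\chi^j=2^{j/2}\Gamma(1+j/2)\le1.3\,j^{j/2}$, so that $\mathbf E\max(1,\chi/\sqrt j)^j\le e$. Also $j!\ge e(j/e)^j$. For $j\ge k$, Lemma 4, (4) and (10) give

$$
\mathbf P\{K=j\}\le\frac{(kq)^j}{j!}\Big(\frac jk\Big)^{j/2}\mathbf E\max(1,\chi/\sqrt j)^j\le(eq)^j\Big(\frac kj\Big)^{j/2}\le(eq)^ke^{-(j-k)/2}. \tag{11}
$$

Since $(1-e^{-1/2})^{-1}<3$, summation proves the upper bound.

For the lower bound, suppose first that $q\le3$. Apply (9) with $b=e^{72k}$, $z=1/4$ and $\alpha=1/2$. It yields

$$
\mathbf P\{K\ge k\}\ge\big(3(k+1)2^{k+2}e^{72k}\big)^{-2}J_k ,
$$

and $J_k\ge(q/\sqrt e)^k$ by (2). This is a bound of the required form.

It remains to treat $q>3$. Gaussian integration by parts gives $\delta=\mathbf EK=\mathbf E\langle\Pi(x),x\rangle$. By (7), $\mathbf E\varphi(x)\le\delta$ and $\mathbf E\|\Pi(x)\|^2\le\delta$. For $v\in V$ and $t\ge1$ we have $v/t\in V$, and therefore

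$$
\langle v,x\rangle\le t\varphi(x)+\|v\|^2/2t. \tag{12}
$$

Maximize over $V\cap B_{\sqrt k}$, take expectations and use (4):

$$
kq\le\mathcal M_1(V\cap B_{\sqrt k})\le t\delta+k/2t,\qquad t\ge1. \tag{13}
$$

The choice $t=\sqrt{k/2\delta}$ proves the inequality in Remark 2. The choice $t=1$ shows that $\delta>2k$ when $q>3$.

By [5, Theorem 2.2 of the arXiv version], every Lipschitz map $f:\mathbf R^n\to\mathbf R^n$ satisfies

$$
\operatorname{Var}\operatorname{div}f(x)\le\mathbf E\operatorname{tr}(Df(x))^2+\mathbf E\|Df(x)^Tx\|^2 .
$$

For $f=\Pi$, in view of (8), this gives $\operatorname{Var}K\le\delta+\mathbf E\|\Pi(x)\|^2\le2\delta$. By Cantelli's inequality,

$$
\mathbf P\{K\ge k\}\ge\mathbf P\{K>\delta/2\}\ge\frac{\delta}{\delta+8}\ge\frac15 . \qquad∎
$$

PROOF OF THEOREM 2. By Lemma 5(a), part (b) of that lemma applies with $b=1$ and any $z\in[q_k,1)$. This gives both inequalities. If $0<\mathbf P\{K\ge k\}^{1/k}\to0$, then $0<q_k\to0$ by Theorem 1. Take $z=q_k$ and $\alpha=1/2$. As $k\to\infty$, the $k$-th roots of both bounds tend to 1. ∎

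PROOF OF THEOREM 3. By Lemmas 1 and 2 with $r=\infty$,

$$
s^k\,k!\,\mathbf E\tbinom{K_s}k=\pi_k^{-1}\,\mathbf E\operatorname{mes}_k\{G^T\Pi(Gu):\|u\|<s\}.
$$

This is the identity in (a) at noise level $s$; translation by $G^T\theta$ does not affect the measure. The right side increases with $s$ to $k!\,F_\infty(\infty)=\mathcal M_k(V)$. This proves (a) and the first upper bound in (b). The lower bound is Lemma 3. The last assertion is trivial for $q_k=0$. Otherwise it is (9) with $b=1$, $z=q_k$ and $\alpha=0$. ∎

PROOF OF THEOREM 4. We keep the normalization $\theta=0$, $\sigma=1$. We may take $E=\mathbf R^\infty$, $E_0=\ell^2$ (or both equal to $\mathbf R^n$), with the basis chosen so that each $V_m$ involves finitely many coordinates. Let $\varphi_m$ and $\Pi_m$ correspond to $V_m$, and let $A^{(m)}=D\Pi_m$.

(a) Let $S(x)$ be the supremum of $\langle v,x\rangle$ over $B_1\cap\bigcup V_m$. It has finite mean, hence finite second moment by Gaussian concentration. The set $\{S<\infty\}$ has full measure and is invariant under positive dilations and under shifts by $E_0$.

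On this set $\varphi_m$ increases to a limit $\varphi\le S+S^2/2$. The function being maximized is strongly concave, so for $l\ge m$,

$$
\|\Pi_l-\Pi_m\|^2\le2(\varphi_l-\varphi_m),\qquad\|\Pi_m\|^2\le2\varphi .
$$

Thus $\Pi_m$ converges to a limit $\Pi$, pointwise on this set and in $L^2$. The map $h\mapsto\Pi(x+h)$ is 1-Lipschitz on $E_0$.

We use two properties of the natural modification. It is linear in $v$ on the span of $V$ [1, before Theorem 6]. Also, its values at all points of $V$ are almost surely limits of its values on any fixed dense subset [1, Lemma 2]. The latter property holds as well for

$$
L_h(v)=\langle v,x\rangle+\langle v,h\rangle-\|v\|^2/2,\qquad h\in E_0 .
$$

Hence, almost surely,

$$
\varphi(x+h)=\sup_{v\in V}L_h(v)\quad\text{for all }h\in E_0. \tag{14}
$$

Indeed, this holds for a countable dense set of $h$, and both sides are convex and locally bounded in $h$, hence continuous. By strong concavity, every maximizing sequence for $L_h$ converges to $\Pi(x+h)$. The same reasoning applies to $x/t$ for fixed $t>0$. So $\varphi(x/t)$ and $\Pi(x/t)$ almost surely do not depend on the dense sequence.

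Fix $0<t<1$. For any closed convex set in $\mathbf R^n$, the map $x\mapsto x+(t-1)\Pi(x)$ is a bi-Lipschitz bijection with inverse $x\mapsto x-(t-1)\Pi(x/t)$. To see this, note that it sends $y+u$ to $ty+u$ whenever $u$ is an outer normal at $y$. A change of variables gives

$$
\mathbf E\det\big(I+(t-1)D\Pi(x)\big)=\mathbf E\exp\Big\{(t-1)\Big(t\varphi(x/t)+\tfrac12\|\Pi(x/t)\|^2\Big)\Big\}. \tag{15}
$$

For $V_m$ the left side is $\mathbf Et^{K_m}$. The integrand on the right is at most 1 and converges almost surely as $m\to\infty$.

Furthermore, $q_k(V_m)\le q_k(V)\le\mathcal M_1(V\cap B_1)/\sqrt k$. By Theorem 1, the tails of $K_m$ decay faster than exponentially, uniformly in $m$. Therefore $K_m$ converges in distribution, with all moments, to a variable $N$ whose generating function is the right side of (15). In finite dimensions, (15) also gives the asserted formula for $\mathbf Et^N$.

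The sets $V_m\cap B_r$ increase, and their union is dense in $V\cap B_r$. Hence $\mathcal M_k(V_m\cap B_r)\uparrow\mathcal M_k(V\cap B_r)$ by [3, Proposition 3.9]. So $q_k(V_m)\uparrow q_k(V)$ and $J_k(V_m)\uparrow J_k(V)$. The inequalities of Theorems 1, 2 and 3(b) pass to the limit, and the asymptotic assertion of Theorem 2 follows from them as before.

(b) By Rademacher's theorem for Gaussian measures [17, Theorem 5.11.2], $\Pi$ has almost everywhere a Gâteaux derivative $A(x)$ along $E_0$, with $\|A\|\le1$. For $h,h'\in E_0$ and a smooth cylindrical function $\psi$, bounded together with its gradient, integration by parts gives

$$
\mathbf E\,\psi\,\langle A^{(m)}h,h'\rangle=\mathbf E\,\langle\Pi_m,h'\rangle\big(\psi\langle h,x\rangle-\partial_h\psi\big)\longrightarrow\mathbf E\,\psi\,\langle Ah,h'\rangle .
$$

All these operators have norm at most 1. By approximation in $L^2$,

$$
\mathbf E\langle A^{(m)}\eta,\eta'\rangle\to\mathbf E\langle A\eta,\eta'\rangle
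$$

for all bounded measurable $E_0$-valued functions $\eta,\eta'$. In particular, $A$ is self-adjoint and $0\le A\le I$ almost surely. Its powers converge strongly to the projector on $\ker(I-A)$, so this projector is measurable.

Let $\Omega_k=\{\dim\ker(I-A)\ge k\}$. On $\Omega_k$ choose measurable orthonormal vectors $\eta_1,\dots,\eta_k\in\ker(I-A)$, and set them equal to zero elsewhere. The variable $X_m=\sum_i\langle A^{(m)}\eta_i,\eta_i\rangle$ is at most $\min(k,K_m)$ and vanishes off $\Omega_k$. Hence

$$
\mathbf EX_m\le k\,\mathbf P(\Omega_k)-\mathbf P(\Omega_k\cap\{K_m<k\}).
$$

Since $\mathbf EX_m\to k\,\mathbf P(\Omega_k)$, the last probability tends to zero. Thus $\mathbf P(\Omega_k)\le\mathbf P\{N\ge k\}$.

Finally, let $x$ lie outside the null sets above, and suppose that $L_0$ attains its maximum at $v^*$ with $K(v^*)\ge k$. Then $v^*\pm h\in V$ for all small $h$ in some $k$-dimensional subspace. By optimality,

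$$
L_0(v)\le L_0(v^*)-\|v-v^*\|^2/2\quad\text{on }V,
$$

with equality at $v=v^*+h$, because the linear term vanishes in both directions $\pm h$. Adding $\langle v,h\rangle$ shows that $v^*+h$ maximizes $L_h$. By (14), $\Pi(x+h)=v^*+h$ for all these $h$. So $A(x)$ is the identity on the subspace, and $x\in\Omega_k$. ∎

REMARK 4. Convexity and the condition $\theta\in V$ are used throughout. Our lower bounds concern the tails and the factorial moments. For the individual probabilities $\mathbf P\{K=k\}$ we have only the upper bounds of Lemma 4 and (11).
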